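\documentclass[12pt,a4paper]{article}
\usepackage{natbib,fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\def\RR{\mathbf{R}}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\Y{\mathcal{Y}}
\def\Law{\mathcal{L}}
\def\dist{{\rm dist}}

\title{\bf Transience and a Sharp Mixing Exponent for\\ Adaptive Component-wise Multiple-Try Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive component-wise multiple-try Metropolis (ACMTM) sampler of Yang, Levi, Craiu and Rosenthal was shown to converge when its state and its proposal scales are confined to compact sets. We ask how far the restriction on the state can be relaxed. For a positive continuous target on $\RR^d$ and bounded scales, ACMTM converges from every initial density if its non-adaptive kernels, symmetrized by a backward sweep, decorrelate at rate $e^{-2d\sqrt t}$. We show by example that this is sharp apart from the constant in the exponent. For any number $m\ge10$ of proposals there is a smooth positive target with exponential tails on which every non-adaptive kernel has a rate $e^{-c\sqrt t}$, while ACMTM, with its published adaption rule and any sufficiently wide scale bounds, escapes to infinity with positive probability from every start. From stationarity, with suitable initial scales, the probability is at least $0.99$. The same construction gives targets on a compact interval for which the non-adaptive kernels mix in $T$ steps and ACMTM needs order $T^2$, the largest order possible.
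\end{abstract}

\section{Introduction}
\label{sec:intro}

Adaptive Markov chain Monte Carlo (MCMC) samplers tune their transition kernels using their own output. This spares the user much trial and error, but it can destroy convergence even when each kernel is valid by itself. \cite{rr07} proved that convergence follows from two conditions, Diminishing Adaptation and Containment. The first can be built into an algorithm. The second is usually obtained from a drift condition shared by all the kernels \citep{af10,brr11}, or by restricting adaption to part of the state space \citep{craiu15,ry18,air18}. \cite{chotard26} derives it from continuity conditions, assuming that the states and the parameters are bounded in probability.

The adaptive component-wise multiple-try Metropolis (ACMTM) sampler of \cite{ylcr} builds on the multiple-try methods of \cite{liu00} and \cite{casarin13}. It updates each coordinate using $m$ Gaussian proposals of different scales, and it doubles or halves the extreme scales according to how often they are selected. Adaption is made to diminish by carrying out the $a$th attempt with probability about $1/\sqrt a$. To obtain Containment, its authors confine the state to a compact set and the scales to a compact interval, and they regard both changes as technicalities. The same two restrictions are adopted by \cite{lau19}. It is natural to expect that, once the scales are bounded, the restriction on the state can be dropped whenever the non-adaptive samplers behave well.

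We determine how well they must behave. For a positive continuous target in dimension $d$, a decorrelation rate of $e^{-2d\sqrt t}$ for the symmetrized non-adaptive kernels gives convergence from any initial density, with no shared drift function (Theorem~\ref{thm:conv}). Our main result is that a rate of $e^{-c\sqrt t}$ with a small $c>0$ does not. For $m\ge10$ and sufficiently wide scale bounds, ACMTM can then be transient, even on a smooth one-dimensional target with exponential tails (Theorem~\ref{thm:trans}). For the same $m$ and scale bounds, restoring the compact set does not remove the underlying difficulty: adaption can square the mixing time of the \emph{worst} kernel available to the algorithm (Theorem~\ref{thm:square}).

It is known that Diminishing Adaptation alone is insufficient \citep{brr11}. The closest earlier example that we know is Example~3.1 of \cite{lrr13}, a transient adaptive Gibbs sampler for a discrete target with polynomial tails. We borrow its idea of producing a drift by alternating between reversible kernels, which is also familiar from Parrondo's games \citep{ha99}. In that example the adaption rule is written so as to push the chain outwards. Here the rule and its schedule are those of a published algorithm, and only the target is ours to choose. Our lower bounds also differ from those of \cite{br24}, which hold for all adaption strategies, including that of not adapting. The failures below are caused by the adaption itself.

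The idea of the construction is as follows. The target consists of narrow spikes on a very low background. When the chain sits in a spike, almost all its candidates fall in the background and are rejected. They still enter the selection frequencies, so a background of negligible mass dictates the scales. We use it to give the chain long proposals when a wide gap lies ahead, and short proposals once that gap lies behind. The $k$th spike has mass roughly $e^{-k}$ and holds the chain for about $k/\delta$ steps, where $\delta$ is small. A fixed kernel therefore relaxes at a rate like $\max_k e^{-k-\delta t/k}$, which is of the form $e^{-c\sqrt t}$. An escaping chain reaches the $k$th spike at about time $k^2/\delta$, when adaptions are about $k/\sqrt\delta$ steps apart. Thus, although adaption diminishes, it always remains fast compared with the motion of the chain.

Section~\ref{sec:algo} describes the sampler and proves the sufficient condition. Section~\ref{sec:example} constructs the target and proves transience. Section~\ref{sec:compact} applies the construction to a compact state space, and Section~\ref{sec:disc} discusses the scope of the results.

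\section{Adaptive component-wise multiple-try Metropolis}
\label{sec:algo}

\subsection{Algorithm}

Let $\pi$ be a positive continuous probability density on $\RR^d$, and fix $m\ge2$ and $\alpha\ge0$. The values recommended by \cite{ylcr} are $m=20$ and $\alpha=2.9$. A \emph{ladder} is a geometric progression $0<\sigma_1<\dots<\sigma_m$, and each coordinate has its own ladder. Holding the other coordinates fixed and writing $w(y,x)=\pi(y)|y-x|^\alpha$, a coordinate with value $x$ is updated as follows.

\medskip\noindent
1. Generate $y_j=x+\sigma_jZ_j$, $1\le j\le m$, with $Z_j$ independent standard normal.\\
2. \emph{Select} an index $s$ with probability proportional to $w(y_s,x)$, and put $y=y_s$.\\
3. Generate $x_j^*=y+\sigma_jZ_j'$ for $j\ne s$, with new normal variables, and put $x_s^*=x$.\\
4. Move to $y$ with probability $\min(1,W/W^*)$, where $W=\sum_jw(y_j,x)$, $W^*=\sum_jw(x_j^*,y)$.

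\medskip\noindent
If $\phi_\sigma$ denotes the $N(0,\sigma^2)$ density, accepted moves have density
\begin{equation}\label{eq:density}
p(x,y)=\sum_{s=1}^m\phi_{\sigma_s}(y-x)\,\EE_s\Big[\frac{w(y,x)}{\max(W,W^*)}\Big]
\le\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}\sum_{s=1}^m\phi_{\sigma_s}(y-x),
\end{equation}
where $\EE_s$ averages over $y_j,x_j^*$, $j\ne s$, with $y_s=y$ and $x_s^*=x$. Since $\pi(x)p(x,y)$ is symmetric, the update is reversible. One iteration updates the $d$ coordinates in order. For a collection $\gamma$ of $d$ ladders, we write $P_\gamma$ for this non-adaptive (CMTM) kernel.

ACMTM moves from $X_n$ to $X_{n+1}$ using ladders $\Gamma_n$, with $\Gamma_0$ deterministic. At time $100a$, $a\ge1$, it tosses an independent coin with success probability
\[
p_a=\max(0.99^{a-1},a^{-1/2}).
\]
The times of success are the \emph{adaption times}, and they cut the run into \emph{windows}. At the end of a window, for each coordinate, let $S_j$ be the fraction of iterations in that window in which index $j$ was selected in step 2. The ladder is then changed by two rules, applied in order.

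\medskip\noindent
(i) If $S_m>2/m$, double $\sigma_m$. If $S_m<1/(2m)$ and $\sigma_m>2\sigma_1$, halve $\sigma_m$.\\
(ii) If $S_1>2/m$, halve $\sigma_1$. If $S_1<1/(2m)$ and $\sigma_m>2\sigma_1$, double $\sigma_1$.

\medskip\noindent
The inner scales are then respaced geometrically. The convergence theorem of \cite{ylcr} uses two further restrictions.

\medskip\noindent
{\bf (A1)} The chain starts in a compact set $K$, and moves out of $K$ are rejected.\\
{\bf (A2)} The scales start in $[\epsilon,L]\subset(0,\infty)$, and new values of $\sigma_1,\sigma_m$ are clipped to this interval.

\medskip\noindent
Under (A1) the invariant distribution is $\pi_K=\pi(\cdot\mid K)$. Under (A2) each end of a ladder is a power of two times $\epsilon$, $L$ or its initial value, so the set $\Y$ of attainable values of $\Gamma_n$ is finite.

\subsection{Number of Adaptions}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Let $N(s,n)$ be the number of adaption times in $(s,n]$. It is a sum of independent indicators, and $p_a=a^{-1/2}$ for large $a$. Hence, for $z>0$,
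\begin{equation}\label{eq:count}
\big|\EE N(s,n)-(\sqrt n-\sqrt s)/5\big|\le C,\qquad \EE z^{N(s,n)}\le\exp\{(z-1)\EE N(s,n)\}.
\end{equation}
Taking $z=1/e$ gives, for each fixed $R$,
\begin{equation}\label{eq:wait}
\PP(N(s,n)<R)\le C_R\,e^{-(\sqrt n-\sqrt s)/10}.
\end{equation}
The right side sums to $O(\sqrt{s+1})$ over $n\ge s$, and to $O(\sqrt{n+1})$ over $0\le s\le n$. We also note that $p_a$ is non-increasing and that $\sum_ap_a^3<40$.

\subsection{Convergence Without a Compact Set}

We write $\|\cdot\|$ for total variation distance, and take inner products and norms $\|\cdot\|_2$ in $L^2(\pi)$. The adjoint $P_\gamma^*$ updates the coordinates in reverse order. We measure the speed of a non-adaptive sampler by
\[
\rho_\gamma(t)=\sup\big\{\langle f,(P_\gamma P_\gamma^*)^tf\rangle:\ \pi(f)=0,\ |f|\le1\big\}.
\]
This is the largest lag-$t$ autocovariance of such a function when each forward sweep is followed by a backward one. For $d=1$ it equals $\sup_f\|P_\gamma^tf\|_2^2$. The following lemma is a form of the known passage from a decay rate to a weak Poincar\'e inequality \citep{rw01,alpw22}.

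\begin{lemma}\label{lem:wpi}
If $\pi(f)=0$ and $|f|\le B$, then for all $\beta>0$ and integers $\ell,t\ge0$,
\[
\|(P_\gamma^*)^\ell f\|_2^2\le e^{-\beta\ell}\|f\|_2^2+B^2e^{\beta t}\rho_\gamma(t).
\]
\end{lemma}

\begin{proof}
The spectrum of $P_\gamma P_\gamma^*$ lies in $[0,1]$, where $z\le e^{-\beta}+(1-e^{-\beta})e^{\beta t}z^t$. Hence $\|P_\gamma^*f\|_2^2\le e^{-\beta}\|f\|_2^2+(1-e^{-\beta})B^2e^{\beta t}\rho_\gamma(t)$. Since $P_\gamma^*f$ satisfies the same hypotheses as $f$, we may iterate.
\end{proof}

\begin{theorem}\label{thm:conv}
Run ACMTM with (A2), but without (A1), on a positive continuous density $\pi$ on $\RR^d$. Suppose that $\rho_\gamma(t)=O(e^{-2d\sqrt t})$ for every $\gamma\in\Y$. If $X_0$ has a density, or if $d=1$ and $X_0$ is arbitrary, then $\|\Law(X_n)-\pi\|\to0$.
\end{theorem}

\begin{proof}
Fix $\eta>0$. There are a time $n_0$ and a set $A$ such that $\PP(X_{n_0}\in A)\ge1-\eta$ and the restriction of $\Law(X_{n_0})$ to $A$ has a bounded $\pi$-density. If $X_0$ has a density we take $n_0=0$. If $d=1$, the singular part of $\Law(X_n)$ has mass at most $\EE\max_{\gamma\in\Y}P_\gamma(X_0,\{X_0\})^n$, which tends to zero, so we take $n_0$ large.

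Condition on all the coins. Put $\tau_0=n_0$, and let $\tau_1<\tau_2<\cdots$ be the later adaption times. The \emph{record} at time $n\ge n_0$ is the list of the $\Gamma_{\tau_i}$ with $\tau_i\le n$. For each record $\chi$, let $f_{n,\chi}$ be the $\pi$-density of
\[
\PP(X_{n_0}\in A,\ \text{the record at time $n$ is }\chi,\ X_n\in\cdot\mid\text{coins}),
\]
and put $\Phi_n=\sum_\chi\|f_{n,\chi}\|_2$. Only finitely many coins affect $X_{n_0}$, so $f_{n_0,\chi}\le B$ for a deterministic $B$. Each iteration applies $P_\gamma^*$ to $f_{n,\chi}$, where $\gamma$ is the last entry of $\chi$. Each adaption then splits the result into at most $9^d$ nonnegative pieces. Consequently $f_{n,\chi}\le B$ at all times, and there are at most $|\Y|9^{dN(n_0,n)}$ records. By the Cauchy--Schwarz inequality, a splitting multiplies the sum of the norms by at most $3^d$.

We claim that $\Phi_n$ is bounded in probability. By \eqref{eq:count} and Chebyshev's inequality, the event $N(n_0,n)\le0.22\sqrt n$ has probability tending to one. On this event there are at most $|\Y|e^{d\sqrt n/2}$ records at any time up to $n$, because $0.22\log9<1/2$. For $0\le f\le B$, Lemma~\ref{lem:wpi} applied to $f-\pi(f)$, with $t=n$ and $\beta=d/\sqrt n$, gives
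\[
\|(P_\gamma^*)^\ell f\|_2\le\pi(f)+e^{-d\ell/(2\sqrt n)}\|f\|_2+Ce^{-d\sqrt n/2}.
\]
Summing over records, we obtain for $\tau_{i+1}\le n$
\[
\Phi_{\tau_{i+1}}\le3^d\big(e^{-d(\tau_{i+1}-\tau_i)/(2\sqrt n)}\Phi_{\tau_i}+C\big).
\]
The same bound without the factor $3^d$ covers the last, incomplete window. On the event considered, therefore,
\[
\Phi_n\le C+C\Sigma_n^d,\qquad\text{where }\ \Sigma_n=\sum_{i:\,\tau_i\le n}3^{N(\tau_i,n)}e^{-(n-\tau_i)/(2\sqrt n)}.
\]
Now $\EE3^{N(s,n)}\le Ce^{0.4(\sqrt n-\sqrt s)}$ by \eqref{eq:count}, while $(n-s)/(2\sqrt n)\ge0.5(\sqrt n-\sqrt s)$. Independence of the coins gives
\[
\EE\Sigma_n\le C+C\sum_{a\le n/100}a^{-1/2}e^{-(\sqrt n/10-\sqrt a)}\le C,
\]
which proves the claim.

Choose $\Lambda$ with $\PP(\Phi_n>\Lambda)\le\eta$ for all large $n$. Let $f_\gamma$ be the sum of the $f_{n,\chi}$ over records ending in $\gamma$. When $\Phi_n\le\Lambda$ we have $\sum_\gamma\|f_\gamma\|_2^2\le\Lambda^2$, so truncating all the $f_\gamma$ at height $\Lambda^2/\eta$ removes total mass at most $\eta$. By Lemma~\ref{lem:wpi} with $\beta=1/t$, $\ell=t^2$ and $t$ large, there is an $\ell$ such that
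\[
\|(P_\gamma^*)^\ell f-\pi(f)\|_2\le\eta/|\Y|\qquad\text{whenever }\gamma\in\Y,\ 0\le f\le\Lambda^2/\eta.
\]
Finally, $\PP(N(n,n+\ell)>0)\to0$. After discarding mass at most $3\eta+o(1)$, the law of $X_{n+\ell}$ is thus within $\eta$ of the multiple of $\pi$ with the same mass. Hence $\limsup_n\|\Law(X_n)-\pi\|\le4\eta$, and $\eta$ was arbitrary.
\end{proof}

\begin{remark}
The proof uses only that $\Y$ is finite, that adaption follows the schedule $p_a$, and that each adaption has at most $9^d$ outcomes. It would apply equally if an adversary chose among those outcomes. The next section shows that rules (i) and (ii) require the same power of $t$ as such an adversary.
\end{remark}

\section{A target that misleads the adaption}
\label{sec:example}

In this section $d=1$, $m\ge10$ and $\alpha\ge0$. We choose parameters $h$, $M$, $D$ and $\delta$ in this order, each depending only on $m$ and $\alpha$. All statements are for sufficiently small $\delta$. Unless we say otherwise, $c$ and $C$ depend only on $m,\alpha,h,M,D$. A constant $C_\gamma$ may also depend on the ladder $\gamma$, but not on $\delta$, and stays bounded while the scales stay in a compact subset of $(0,\infty)$.

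\subsection{Construction}

Put $\kappa=e^{-1-m/5}/(2m)$, so that $\kappa<0.01$. Choose an integer $h\ge3$ such that the event
\[
\Omega_0=\{2^{1-h}\le|Z_j|\le2^{h-1}\text{ for }1\le j\le m\}
\]
has probability at least $1-\kappa/2$. We describe a ladder by $u=\log_2\sigma_1$ and $v=\log_2\sigma_m$. Let $v_1=14mh$ and $v_2=v_1+5h$, and define the intervals
\[
U=[-2h,2h],\qquad V_i=[v_i-2h,v_i+2h]\quad(i=1,2),\qquad V=[v_1-2h,v_2+2h].
\]
We call a ladder
\begin{itemize}
\item \emph{central} if $u\in U$ and $v\in V$;
\item \emph{safe} if $\dist(u,U)\le1$ and $\dist(v,V)\le1$;
\item \emph{tuned to type $i$} if it is safe and $\dist(v,V_i)\le1$.
\end{itemize}
The scales of a safe ladder lie between $\epsilon_0=2^{-2h-1}$ and $L_0=2^{v_2+2h+1}$. Whenever (A2) is imposed from now on, we assume $\epsilon\le\epsilon_0$ and $L\ge L_0$.

Put $A_0=2(4^hL_0/\epsilon_0)^\alpha$ and $M=2mA_0/\kappa$. For $i=1,2$, let $g_i$ be a smooth function with
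\[
g_i(z)=\begin{cases}
1&\text{if }-2^{4h}\le z\le1/2\ \text{ or }\ |z|\ge2^{v_i+1},\\
M&\text{if }2^{5h}\le|z|\le2^{v_1-5h},\\
M^2&\text{if }2^{v_1-4h}\le|z|\le2^{v_i},\\
M^3&\text{if }1\le z\le2^{4h},
\end{cases}
\]
which is monotone on each of the remaining intervals.

The spacing $D\ge2^{h+2}L_0$ will be fixed in Lemma~\ref{lem:rates}. Divide the line into cells $Q_k=[(k-\frac12)D,(k+\frac12)D)$, $k\in\mathbf Z$. Call $k$ a \emph{site} if it is not divisible by $3$, and define its \emph{type} to be $|k|\bmod3$. Moving away from the origin, the gap after a site of type 1 has length $D$, and the gap after a site of type 2 has length $2D$. The \emph{background} is the smooth function
\[
b(x)=\frac1{\cosh(x/D)}\times\begin{cases}g_i(x-kD)&\text{if $x\in Q_k$ and $k$ is a site of type $i$},\\1&\text{otherwise}.\end{cases}
\]
For each site $k$, define the \emph{spike} $I_k$ and its height $H_k$ by
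\[
I_k=\{x:|x-kD|\le\delta/|k|\},\qquad H_k=\delta^{-2}|k|^3e^{-|k|},
\]
and let $I$ be the union of the spikes. Take smooth $\psi_k:\RR\to[0,1]$ equal to $1$ on $I_k$ and to $0$ at distance at least $\delta^2/|k|^3$ from $I_k$. Our target is the density $\pi=\pi_\delta$ proportional to
\begin{equation}\label{eq:target}
\tilde\pi=b+\sum_{\text{sites }k}\psi_k\,(H_k-b).
\end{equation}
It is smooth and positive. On $Q_k$ we have $b\le4M^3e^{-|k|}$, and hence $b\le\tilde\pi\le H_k$ there when $k$ is a site. For sites $k$ and all integers $l$,
\begin{equation}\label{eq:mass}
\int_{I_k}\tilde\pi=2\delta^{-1}k^2e^{-|k|},\qquad\int_{Q_l\setminus I}\tilde\pi\le Ce^{-|l|}.
\end{equation}
In particular $\pi(I)\ge1-C\delta$. From now on we compute the weights with $\tilde\pi$, which does not change the algorithm.

\subsection{The Background Decides Which Proposals Are Selected}

Let $q_j$ be the probability of selecting index $j$, given the current state and ladder.

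\begin{lemma}\label{lem:select}
Suppose the state lies in a spike of type $i$ and the ladder is safe. Then
\begin{align*}
q_1&\le\kappa\quad\text{if }u\le\min U+1,& q_1&\ge0.45\quad\text{if }u\ge\max U-1,\\
q_m&\ge0.45\quad\text{if }v\le\min V_i+1,& q_m&\le\kappa\quad\text{if }v\ge\max V_i-1.
\end{align*}
\end{lemma}

\begin{proof}
Let $x\in I_k$ and $z_j=y_j-kD$, and take $\delta\le2^{-h-2}\epsilon_0$. On $\Omega_0$, the number $z_j$ has the sign of $Z_j$ and satisfies $2^{-h}\sigma_j\le|z_j|\le2^h\sigma_j$. Thus $4\delta\le|z_j|\le D/4$, and the weight of $y_j$ is $g_i(z_j)$ times $|y_j-x|^\alpha/\cosh(y_j/D)$. Any two of the latter factors have ratio at most $A_0$. So if $g_i(z_j)\le g_i(z_{j'})/M$ for some $j'$, index $j$ is selected with probability at most $A_0/M=\kappa/(2m)$.

Consecutive values of $\log_2\sigma_j$ differ by at least $(14mh-4h-2)/(m-1)\ge14h$. On $\Omega_0$, for $1<j<m$, this gives $11h-1\le\log_2|z_j|\le v_1-6h+1$, and so $g_i(z_j)=M$. Also $|z_1|\le2^{4h}$ and $|z_m|\ge2^{v_1-4h}$, so $g_i(z_m)\le M^2$. Still on $\Omega_0$, we have the following.
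\begin{itemize}
\item If $u\le-2h+1$, then $|z_1|\le1/2$ and $g_i(z_1)=1$.
\item If $v\ge v_i+2h-1$, then $|z_m|\ge2^{v_i+1}$ and $g_i(z_m)=1$.
\item If $u\ge2h-1$ and $Z_1>0$, then $g_i(z_1)=M^3$.
\item If $v\le v_i-2h+1$ and $Z_1<0$, then $g_i(z_m)=M^2$ and $g_i(z_1)=1$.
\end{itemize}
In the first two cases the relevant $q_j$ is at most $\kappa/2+\kappa/(2m)\le\kappa$. In the last two it is at least $\frac12(1-\kappa/2)^2>0.45$.
\end{proof}

\subsection{Moves Between Spikes}

We first bound the density $p_\gamma$ of accepted moves from below, for an arbitrary ladder $\gamma$. For $x\in Q_k$ and $y\in Q_l$, Gaussian decay gives
\begin{equation}\label{eq:decay}
(1+|y-x|^\alpha)\sum_j\phi_{\sigma_j}(y-x)\le C_\gamma e^{-2|l-k|}.
\end{equation}
Summing over cells with \eqref{eq:mass}, the expected total weight of $m$ candidates generated from a point of $Q_k$ is at most $C_\gamma\delta^{-1}(1+k^2)e^{-|k|}$.

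Now let $x\in Q_k$ and $y\in I_l$, with $1\le|k-l|\le2$. Then $\tilde\pi(y)=H_l$, $\tilde\pi(x)\le27H_l$ and $|y-x|\ge1$. Therefore $\EE_m(W+W^*)\le(28+C_\gamma\delta)\,w(y,x)$. Keeping only the term $s=m$ in \eqref{eq:density} and using Jensen's inequality, we get
\begin{equation}\label{eq:lower}
p_\gamma(x,y)\ge\frac{\phi_{\sigma_m}(y-x)}{28+C_\gamma\delta}\qquad(x\in Q_k,\ y\in I_l,\ 1\le|k-l|\le2).
\end{equation}

To measure outward progress, put $s_0=2^{v_1+2h+1}$ and $\theta=\exp\{-D^2/(2s_0^2)\}$, and define on the sites
\[
F(k)=\begin{cases}j&\text{if }|k|=3j+1,\\j+\theta&\text{if }|k|=3j+2.\end{cases}
\]
This function increases with $|k|$, and satisfies $|F(l)-F(k)|\le|l-k|$ and $|k|/3-1\le F(k)\le|k|/3$. For $x\in I_k$, let $\Delta(x,\gamma)=\sum_lP_\gamma(x,I_l)\{F(l)-F(k)\}$, the sum being over sites.

\begin{lemma}\label{lem:rates}
If $D$ is large enough, the following hold for all sites $k$, all $x\in I_k$ and all safe $\gamma$.
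\begin{itemize}
\item[(a)] $c\delta/|k|\le\sum_{l\ne k}P_\gamma(x,I_l)\le\sum_l(l-k)^2P_\gamma(x,I_l)\le C\delta/|k|$.
\item[(b)] $P_\gamma(x,\RR\setminus I)\le C\delta^2/|k|^3$.
\item[(c)] If $\gamma$ is tuned to the type of $k$, then $\Delta(x,\gamma)\ge c\delta/|k|$.
\item[(d)] There is $\mu>0$, independent of $\delta$, $x$ and $\gamma$, such that if $\gamma$ is tuned to the type of $k$, then $P_\gamma(x,I_1)\ge\mu\delta$ for $k=2$, and $P_\gamma(x,I_2)\le\mu\delta/100$ for $k=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\omega=\exp\{-D^2/(2\sigma_m^2)\}$, $\lambda=2\delta\phi_{\sigma_m}(0)/|k|$ and $r=|l-k|\ge1$. For $y\in I_l$, the distance $|y-x|$ is within $2\delta$ of $rD$. For small $\delta$, uniformly in $r$, the value $\phi_{\sigma_m}(y-x)$ is therefore within a factor $2^r$ of $\phi_{\sigma_m}(0)\omega^{r^2}$. It is also the largest of the $\phi_{\sigma_j}(y-x)$, because $|y-x|\ge\sigma_m$. The lengths of $I_l$ and $I_k$ are within a factor $1+r\le2^r$ of each other. So \eqref{eq:density} and \eqref{eq:lower} give
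\begin{equation}\label{eq:rates}
P_\gamma(x,I_l)\le m4^r\omega^{r^2}\lambda\quad(r\ge1),\qquad P_\gamma(x,I_l)\ge\omega^{r^2}\lambda/400\quad(r=1,2).
\end{equation}
Every site has another at distance one, and (a) follows. By \eqref{eq:density}, \eqref{eq:mass} and \eqref{eq:decay}, the probability in (b) is at most $CH_k^{-1}\sum_{l\in\mathbf Z}e^{-|l|-2|l-k|}\le C\delta^2/|k|^3$.

For (c), note that $\theta\to0$ and $\omega\to0$ as $D\to\infty$, uniformly over safe ladders. Only inward moves can decrease $F$. Suppose $k$ has type 1. A tuned ladder has $\sigma_m\le s_0$, so $\omega\le\theta$. The outward move with $r=1$ gains $\theta$, and all inward moves have $r\ge2$. For large $D$,
\[
\frac\Delta\lambda\ge\frac{\theta\omega}{400}-m\sum_{r\ge2}r4^r\omega^{r^2}\ge\frac{\theta\omega}{400}-33m\theta^3\omega\ge\frac{\theta\omega}{800}.
\]
Suppose $k$ has type 2. A tuned ladder has $\sigma_m\ge2^{v_1+3h-1}\ge2s_0$, so $\theta\le\omega^4$. The outward move with $r=2$ gains $1-\theta$, the inward move with $r=1$ loses $\theta$, and all other inward moves have $r\ge3$. For large $D$,
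\[
\frac\Delta\lambda\ge\frac{(1-\theta)\omega^4}{400}-4m\theta\omega-193m\omega^9\ge\frac{\omega^4}{800}.
\]
This proves (c).

For (d), the top scales of any two safe ladders have ratio at most $2^{9h+2}$. By \eqref{eq:rates}, the first inequality holds with $\mu=\theta^{1/4}\phi_{L_0}(0)/400$, and for $k=1$ we have $P_\gamma(x,I_2)\le2^{9h+5}m\theta\phi_{L_0}(0)\delta$. The latter is at most $\mu\delta/100$ for large $D$. None of these requirements on $D$ involves $\delta$.
\end{proof}

\subsection{The Ladder Follows the Chain}

Lemma~\ref{lem:select} concerns probabilities, whereas the algorithm sees frequencies. Windows of length $100$ occur infinitely often, since $\sum_ap_ap_{a+1}=\infty$, so we cannot expect the frequencies to be eventually reliable. We show instead that their errors are, with high probability, isolated.

Call a window \emph{misleading} if, for $j=1$ or $j=m$, either $q_j\ge0.45$ throughout the window and $S_j\le2/m$, or $q_j\le\kappa$ throughout the window and $S_j\ge1/(2m)$. A \emph{double error} occurs at the end of a misleading window if one of the two preceding windows was also misleading.

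Let $n_0$ be zero or an adaption time, and condition on a past for which $X_{n_0}\in I$ and $\Gamma_{n_0}$ is central. Only windows after $n_0$ are counted. The \emph{guarded chain} uses the same random inputs as ACMTM, with two changes.
\begin{itemize}
\item An accepted move to a point outside $I$, called a \emph{leak}, is cancelled.
\item From the time of the first \emph{alarm}, rules (i) and (ii) are abandoned, and each step uses a fixed ladder tuned to the type of the current spike. A double error sounds an alarm, and we may add alarms at other stopping times.
\end{itemize}
The guarded chain agrees with ACMTM until the first leak or alarm.

\begin{lemma}\label{lem:track}
The guarded chain, with or without (A1), has the following properties.
\begin{itemize}
\item[(a)] The probability that a double error ever occurs is less than $10^{-5}$.
\item[(b)] The ladder is always safe.
\item[(c)] If $X_s,\dots,X_n$ lie in one spike, where $s\ge n_0$, and $N(s,n)\ge R:=15h+7$, then $\Gamma_n$ is tuned to the type of that spike.
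\end{itemize}
\end{lemma}

\begin{proof}
(a) Given the coins and the past, comparison with binomial variables and the Hoeffding and Chernoff bounds show that a window of length $\ell$ is misleading with probability at most
\[
2e^{-2(0.45-0.2)^2\ell}+2(2me\kappa)^{\ell/(2m)}\le4e^{-\ell/10}.
\]
A window beginning at time $100a$ has length $100j$ with probability at most $p_{a+1}$. Given the history up to its beginning, it is therefore misleading with probability at most $4p_{a+1}\sum_{j\ge1}e^{-10j}\le2\cdot10^{-4}p_{a+1}$. The conditional probability that both it and one of the next two windows are misleading is at most $8\cdot10^{-8}p_{a+1}^2$. A window begins at $100a>n_0$ with probability $p_a$, so the total is at most $8\cdot10^{-8}(1+\sum_ap_a^3)<10^{-5}$.

(b) It suffices to consider times before an alarm. Each adaption changes $u$ and $v$ by at most one, so a central ladder is followed by a safe one. Suppose a window has a safe ladder and is not misleading. The condition $\sigma_m>2\sigma_1$ holds in both rules. By Lemma~\ref{lem:select}, $u$ rises if $u\le\min U+1$ and falls if $u\ge\max U-1$. The same holds for $v$ and $V$, whichever spikes were visited, because $V$ contains $V_1$ and $V_2$. So the next ladder is central. Before an alarm no two misleading windows are adjacent, and (b) follows by induction. In particular the clipping in (A2) never takes effect.

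(c) Again we may assume that no alarm has sounded. The interval $[s,n]$ contains at least $3(5h+2)$ complete windows, all spent in a spike of some type $i$. By Lemma~\ref{lem:select}, a window that is not misleading changes $e=\dist(v,V_i)$ to $\max(e-1,0)$. A misleading window increases $e$ by at most one, and at most one of any three consecutive windows is misleading. Initially $e\le5h+1$, so $e$ reaches zero during these windows. Afterwards it never exceeds one.
\end{proof}

\subsection{Convergence of Non-adaptive CMTM}

\begin{lemma}\label{lem:mix}
For every ladder $\gamma$ there is $c_\gamma>0$, depending also on $\delta$, such that $\rho_\gamma(t)=O(e^{-c_\gamma\sqrt t})$ and, for every $x$, $\|P_\gamma^t(x,\cdot)-\pi\|=O(e^{-c_\gamma\sqrt t})$.
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ may depend on $\gamma$ and $\delta$, and we write $P=P_\gamma$. From $y\in I_l$, all candidates fall in $[(l+\frac14)D,(l+\frac12)D)$ with probability at least $c$. Their distances from $y$ then have ratios at most $3$, so the acceptance probability is at most $4m3^\alpha M^3\delta^2\le1/2$. Thus $P(y,\{y\})\ge c$. Together with \eqref{eq:lower}, this gives $P^2(x,dy)\ge c\,dy$ on $I_l$ whenever $x\in Q_k$ and $1\le|k-l|\le2$.

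Let $\pi(f)=0$ and $|f|\le1$. By reversibility,
\[
\mathcal E(f):=\|f\|_2^2-\|Pf\|_2^2=\frac12\iint\{f(x)-f(y)\}^2\,\pi(dx)P^2(x,dy).
\]
Let $\bar f_l$ be the average of $f$ over $I_l$, which has length $2\delta/|l|$. For every integer $n\ge1$, Jensen's inequality yields
\begin{equation}\label{eq:local}
\sum_{\text{sites }|l|\le n}\ \sum_{k:\,1\le|k-l|\le2}\int_{Q_k}(f-\bar f_l)^2\,d\pi\le Cn\,\mathcal E(f).
\end{equation}
For a site $l\ne1$, let $l'$ be the next site in the direction of $1$, so that $|l-l'|\le2$ and $|l'|\le|l|$. Put $a_l=\bar f_l-\bar f_{l'}$ and $a_1=0$. Since $\pi$ is constant on $I_l$, we have $\pi(I_l)a_l^2\le\int_{Q_l}(f-\bar f_{l'})^2d\pi$. In the next two displays all sums are over sites. Telescoping and the Cauchy--Schwarz inequality give
\[
(\bar f_k-\bar f_1)^2\le Ce^{|k|/2}\sum_{|l|\le|k|}e^{-|l|/2}a_l^2.
\]
Changing the order of summation, and then using \eqref{eq:mass} and \eqref{eq:local}, we obtain
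\begin{equation}\label{eq:hardy}
\sum_{|k|\le n}k^2e^{-|k|}(\bar f_k-\bar f_1)^2\le C\sum_{|l|\le n}l^2e^{-|l|}a_l^2\le Cn\,\mathcal E(f).
\end{equation}

Each integer $k$ with $|k|<n$ has a neighbouring site $l=k\pm1$, and $\pi(Q_k)\le Cl^2e^{-|l|}$. On $Q_k$ we use $(f-\bar f_1)^2\le2(f-\bar f_l)^2+2(\bar f_l-\bar f_1)^2$. The remaining cells have total mass at most $Ce^{-n/2}$. By \eqref{eq:local} and \eqref{eq:hardy},
\[
\|f\|_2^2\le\int(f-\bar f_1)^2d\pi\le Cn\,\mathcal E(f)+Ce^{-n/2}.
\]
Applying this to $f,Pf,P^2f,\dots$ in turn gives $\|P^tf\|_2^2\le e^{-t/(Cn)}+Ce^{-n/2}$. The choice $n=\lceil\sqrt t\rceil$ proves the first assertion.

By \eqref{eq:density}, $P(x,\cdot)$ consists of an atom at $x$ of mass $r<1$ and a measure $\nu$ with bounded $\pi$-density. Decomposing at the first accepted move, $\|P^t(x,\cdot)-\pi\|\le r^t+C_x\sum_{s<t}r^s\rho_\gamma(t-1-s)^{1/2}$. The second assertion follows after decreasing $c_\gamma$.
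\end{proof}

\subsection{Transience of Adaptive CMTM}

\begin{theorem}\label{thm:trans}
Let $m\ge10$ and $\alpha\ge0$. For small enough $\delta$, the density $\pi$ defined by \eqref{eq:target} is smooth, lies between positive multiples of $e^{-|x|/D}$ and $(1+|x|)^3e^{-|x|/D}$, and has the following properties.
\begin{itemize}
\item[(a)] Every non-adaptive kernel $P_\gamma$ converges to $\pi$ from every starting point, and $\rho_\gamma(t)=O(e^{-c_\gamma\sqrt t})$ for some $c_\gamma>0$.
\item[(b)] Run ACMTM without (A1), either with (A2) for any $\epsilon\le\epsilon_0$ and $L\ge L_0$, or without (A2). Then $\PP(|X_n|\to\infty)>0$ for every initial state and ladder. If $X_0\sim\pi$ and the initial ladder is central, this probability is at least $0.99$.
\end{itemize}
\end{theorem}

\begin{proof}
The bounds on $\pi$ follow from its definition, and (a) is Lemma~\ref{lem:mix}. For (b) we first prove the following claim.

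\medskip\noindent
\emph{If $n_0$ is zero or an adaption time, $\Gamma_{n_0}$ is central, and $X_{n_0}\in I_{k_0}$ with $k_0^2\ge n_0$, then $|X_n|\to\infty$ with conditional probability at least $0.995$.}

\medskip
We run the guarded chain from $n_0$. Put $\zeta_0=n_0$, let $\zeta_1<\zeta_2<\cdots$ be the times at which it changes spike, and let $J_i$ be its site at time $\zeta_i$. We add an alarm at $\zeta_i$ if the arrival is \emph{late}, meaning that $\zeta_i>\delta^{-3/2}J_i^2$. In this proof $\EE_i$ denotes expectation given the history up to $\zeta_i$. The constants do not depend on $\delta$, $n_0$, $k_0$, $\epsilon$ or $L$.

Put $\xi_i=\delta(\zeta_{i+1}-\zeta_i)/|J_i|$. By Lemmas~\ref{lem:rates}(a) and~\ref{lem:track}(b), the holding time $\zeta_{i+1}-\zeta_i$ lies stochastically between two geometric variables with means of order $|J_i|/\delta$. Hence
\begin{equation}\label{eq:moments}
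\EE_i\xi_i\ge c,\qquad\EE_i\xi_i^2\le C,\qquad\EE_i(J_{i+1}-J_i)^2\le C\EE_i\xi_i\le C.
\end{equation}
Let $Y_i$ count the times in $[\zeta_i,\zeta_{i+1})$ at which the ladder is not tuned to the type of $J_i$. If an alarm has sounded at or before $\zeta_i$, then $Y_i=0$. Otherwise the arrival is not late, and Lemma~\ref{lem:track}(c) and \eqref{eq:wait} give
\[
\EE_iY_i\le C\sqrt{\zeta_i+1}\le C\delta^{-3/4}|J_i|.
\]
At those times $\Delta\ge-C\delta/|J_i|$ by Lemma~\ref{lem:rates}(a), and at all other times Lemma~\ref{lem:rates}(c) applies. For small $\delta$, it follows that
\begin{equation}\label{eq:drift}
\EE_i\{F(J_{i+1})-F(J_i)\}=\EE_i\sum_{\zeta_i\le n<\zeta_{i+1}}\Delta(X_n,\Gamma_n)\ge c\,\EE_i\xi_i-C\delta^{1/4}\ge c_1>0,
\end{equation}
where $c_1$ does not depend on $\delta$.

We use the martingale form of the H\'ajek--R\'enyi inequality \citep{chow60}: if a martingale $(G_i)$ has $G_0=0$ and increments with second moments at most $C$, then
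\[
\PP\big(|G_i|>\Lambda i^{3/4}\text{ for some }i\ge1\big)\le C\Lambda^{-2}\sum_{i\ge1}i^{-3/2}.
\]
By \eqref{eq:moments}, it applies to the martingales with increments $\xi_i-\EE_i\xi_i$ and $F(J_{i+1})-\EE_iF(J_{i+1})$. Fix $\Lambda$ so that both stay within $\Lambda i^{3/4}$ of zero on an event $\Omega_1$ of probability at least $0.999$. On $\Omega_1$, \eqref{eq:moments} and \eqref{eq:drift} give, for all $i$,
\[
c_1i/2-C\le F(J_i)-F(k_0)\le Ci,\qquad\sum_{j<i}\xi_j\le Ci.
\]
Since $|k|/3-1\le F(k)\le|k|/3$ and $|J_i|\ge1$, we deduce that
\begin{equation}\label{eq:linear}
c(|k_0|+i)\le|J_i|\le C(|k_0|+i),\qquad\zeta_i=n_0+\delta^{-1}\sum_{j<i}|J_j|\xi_j\le C\delta^{-1}J_i^2.
\end{equation}
For small $\delta$ we have $C\delta^{-1}<\delta^{-3/2}$, so no arrival is late on $\Omega_1$.

By Lemma~\ref{lem:rates}(b) and \eqref{eq:moments}, the conditional probability of a leak between $\zeta_i$ and $\zeta_{i+1}$ is at most $C\delta/J_i^2$. We use this on the event $|J_i|\ge c(1+i)$, which is known at time $\zeta_i$ and contains $\Omega_1$. The probability that both $\Omega_1$ and a leak occur is then at most $C\delta\sum_{i\ge0}(1+i)^{-2}\le C\delta$. By Lemma~\ref{lem:track}(a), with probability at least $0.999-10^{-5}-C\delta\ge0.995$ the event $\Omega_1$ occurs with no leak and no alarm. In that case ACMTM coincides with the guarded chain forever, and $|X_n|\to\infty$ by \eqref{eq:linear}. This proves the claim.

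Since $\pi(I)\ge1-C\delta$, the claim with $n_0=0$ gives the assertion for $X_0\sim\pi$.

For an arbitrary start, we show that the hypotheses of the claim are reached with positive probability. Any finite number of coins can all succeed. As $\pi$ is positive, any finite sequence of selected indices also has positive probability. We may thus prescribe each of $S_1$ and $S_m$ to be $0$ or $1/2$ in finitely many successive windows of length $100$. First take both equal to $1/2$ until $\sigma_1\le\epsilon_0$ and $\sigma_m\ge L_0$. Then, at each adaption, move $u$ one unit towards $0$ and $v$ one unit towards $v_1$, in either direction in case of equality. The condition $\sigma_m>2\sigma_1$ holds throughout this second stage, and at some adaption time $n_0$ the ladder is central. Finally, require that the last selected candidate fall in a spike $I_{k_0}$ with $k_0^2\ge n_0$ and be accepted. This too has positive probability.
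\end{proof}

\begin{remark}
The example extends to every dimension by taking the product of $d$ copies of $\pi$. The first coordinate then performs the one-dimensional algorithm. The coordinate updates commute, and replacing them by exact draws one at a time shows that $\rho_\gamma(t)^{1/2}\le2\sum_{k=1}^d\rho_{\gamma_k}(t)^{1/2}$ for $\gamma=(\gamma_1,\dots,\gamma_d)$. Under (A2) the set $\Y$ is finite, so one constant $c$ serves for all its kernels. Thus, for $m\ge10$, $\epsilon\le\epsilon_0$ and $L\ge L_0$, Theorem~\ref{thm:conv} becomes false if $2d$ is replaced by a small enough positive constant. In particular, no polynomial rate and no rate $e^{-o(\sqrt t)}$ is sufficient.
\end{remark}

\section{Application to a Compact State Space}
\label{sec:compact}

We now impose both (A1) and (A2), as in the original convergence theorem, and ask how long convergence can take. Let $P_{\gamma,K}$ be the non-adaptive kernel with moves out of $K$ rejected, and let
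\[
T=\inf\Big\{t\ge1:\ \max_{\gamma\in\Y}\,\sup_{x\in K}\|P_{\gamma,K}^t(x,\cdot)-\pi_K\|\le1/4\Big\}.
\]
This is the mixing time for the worst attainable scales and the worst starting point. One might hope that the adaptive sampler is never much slower than this.

\begin{theorem}\label{thm:square}
Run ACMTM with (A1) and (A2).
\begin{itemize}
\item[(a)] There is an absolute constant $C_0$ such that, for every target with $T<\infty$ and every start, $\|\Law(X_n)-\pi_K\|\le1/3$ for all $n\ge C_0T^2$.
\item[(b)] Let $d=1$, $m\ge10$, $\alpha\ge0$, $\epsilon\le\epsilon_0$ and $L\ge L_0$. Take $\pi=\pi_\delta$, $K=[D/2,5D/2]$, a central initial ladder and $X_0\sim\pi_K$. There are $c,C>0$, depending only on $m,\alpha,\epsilon,L$, such that for all small $\delta$ we have $c/\delta\le T\le C/\delta$ and
\[
\|\Law(X_n)-\pi_K\|\ge1/2\qquad\text{whenever }CT\le n\le cT^2.
\]
\end{itemize}
\end{theorem}

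\begin{proof}
Part (a) is the coupling argument of \cite{rr07}. Let $n\ge2T$. With probability at least $1-CT/\sqrt n$ there is no adaption in $(n-T,n]$. Given this event, the law of $X_n$ is a mixture of laws $P_{\gamma,K}^T(x,\cdot)$. Hence the distance is at most $1/4+CT/\sqrt n$, with $C$ absolute.

For (b) we allow constants to depend on $\epsilon$ and $L$, and first show that $T\le C/\delta$. Write $P=P_{\gamma,K}$ and $t=\lceil1/\delta\rceil$, and let $\nu_k$ be the uniform law on $I_k$. By \eqref{eq:lower},
\begin{equation}\label{eq:minor}
P(x,\cdot)\ge c\delta\nu_2\quad(x\in Q_1),\qquad P(x,\cdot)\ge c\delta\nu_1\quad(x\in K\setminus Q_1).
\end{equation}
By \eqref{eq:density} and \eqref{eq:mass}, the chain leaves $I_1$ or $I_2$ with probability at most $C\delta$ per step. It therefore stays for $t$ steps with probability at least $c$. For $k=1,2$, $A\subset I_k$ and $s\le t$, reversibility gives
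\begin{equation}\label{eq:stay}
\nu_kP^s(A)=\int_AP^s(y,I_k)\,\nu_k(dy)\ge c\,\nu_k(A).
\end{equation}
By \eqref{eq:minor}, each step can be realized as a fresh draw from $\nu_1$ or $\nu_2$ with probability $c\delta$. Decomposing at the first such draw and using \eqref{eq:stay}, we see that $P^t(x,\cdot)$ dominates $c$ times a mixture of $\nu_1$ and $\nu_2$. Decomposing at the first exit from $I_2$ gives $\nu_2P^t\ge\sum_{s=1}^tc\delta\,\nu_1P^{t-s}\ge c\nu_1$. Thus $P^{2t}(x,\cdot)\ge c\nu_1$ for all $x\in K$, and Doeblin's bound gives $T\le C/\delta$.

Next we bound $\PP(X_n\in I_2)$ for the adaptive chain. With probability at least $1-C\delta$ it starts in $I_1\cup I_2$. From such a start, run the guarded chain with alarms only at double errors. By Lemmas~\ref{lem:rates}(b) and~\ref{lem:track}(a), the two chains separate by time $n$ with probability at most $10^{-5}+Cn\delta^2$.

For the guarded chain, let $z_n=\PP(X_n\in I_2)$, and let $e_n$ be the probability that $\Gamma_n$ is not tuned to the type of the current spike. By Lemma~\ref{lem:track}(c), the latter event requires either $N(0,n)<R$, or a change of spike at some time $s\le n$ with $N(s,n)<R$. A change at time $s$ has probability at most $C\delta$ and is independent of the later coins. So \eqref{eq:wait} gives
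\[
e_n\le Ce^{-\sqrt n/10}+C\delta\sqrt{n+1}.
\]
By Lemma~\ref{lem:rates}(a) and (d),
\[
z_{n+1}\le(1-\mu\delta)z_n+\mu\delta/100+C\delta e_n.
\]
Hence $z_n\le e^{-\mu\delta n}+0.01+C\delta\sqrt n$ for $n\ge1$. For a small enough $c$, it follows that ACMTM satisfies $\PP(X_n\in I_2)\le0.05$ whenever $5/(\mu\delta)\le n\le c/\delta^2$. On the other hand, \eqref{eq:mass} gives $\pi_K(I_2)\to4/(4+e)>0.59$ as $\delta\to0$. The total variation distance thus exceeds $1/2$ throughout that range of $n$.

Comparing the upper end of the range with (a) shows that $T\ge c/\delta$. So $T$ is of order $1/\delta$, and (b) follows after adjusting the constants.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:disc}

The compact set in the convergence theorem for ACMTM cannot simply be omitted. It can be replaced by a condition on the individual non-adaptive kernels, and for $m\ge10$ and wide scale bounds we have identified the required rate up to the constant in its exponent. The exponent $\sqrt t$ is the order of the number of adaptions made by time $t$. Each adaption can concentrate the law of the chain by a bounded factor, and the kernels must undo these factors as fast as they accumulate. On a compact set the same competition is eventually won by the kernels, but possibly only once the windows are as long as the mixing time, which takes order $T^2$ iterations.

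Our targets are deliberately constructed, and their constants are very large. They limit what can be proved about the algorithm and are not evidence that it fails on typical posteriors. We have not determined the critical constant in the exponent, treated $m<10$ in the examples, or decided whether (A2) can be removed from Theorem~\ref{thm:conv}.

The mechanism does suggest some caution for multimodal targets. When different modes favour different scales, adaption that is rare per iteration may still be frequent compared with moves between the modes. The sampler can then give the modes the wrong weights for a long time, even if it starts in stationarity.

\end{document}
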